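# Roof Duality with Full Probing Needs Nearly Quadratic Deterministic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Probing (QPBOP) strengthens roof duality for binary MRFs by solving many closely related maxflow problems. Rother, Kolmogorov, Lempitsky and Szummer made it several hundred times faster on some graphs. We ask how far such acceleration can go in the worst case.

Our main result concerns full probing, in which all directed constraints are added, and it uses no complexity assumption. Every deterministic word-RAM implementation needs $n^2/(\log n)^{O(1)}$ steps on some $n$-node energies of degree three. On 8-connected grids it needs $n^{3/2}/(\log n)^{O(1)}$ steps. This holds even for deciding whether probing labels every node or none. Plain roof duality takes $n^{1+o(1)}$ steps on the same energies.

Under the Orthogonal Vectors conjecture we also prove a near-quadratic bound for general graphs. It covers the sparse variant of probing, randomized algorithms, and any partial optimality method that labels at least what probing labels.

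## 1. Introduction

Many labeling problems in vision lead to an energy

$$E(\mathbf x)=\theta_{\rm const}+\sum_{p\in\mathcal V}\theta_p(x_p)+\sum_{(p,q)\in\mathcal E}\theta_{pq}(x_p,x_q),\qquad x_p\in\{0,1\}. \tag{1}$$

Minimizing it is NP-hard. However, one maxflow computation, known as roof duality or QPBO [3, 7], can often label part of a global minimum.

**Probing** The QPBOP method of Boros, Hammer and Tavares [4] labels more nodes. It tries both labels at a node, runs QPBO for each, records what follows, and repeats. Rother *et al.* [13] gave an implementation that recycles flows and search trees and chooses the order of nodes adaptively. They measured speed-ups of 400 to 700 times for the *full* variant, which records all implications. Most of their other experiments use a *sparse* variant, which records implications only along existing edges.

Successive maxflow problems differ very little. One might therefore hope that better reuse would make probing almost as cheap as a single run of QPBO.

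**Our contributions** We show that no deterministic implementation of full probing can achieve this. Theorem 2 gives unconditional worst-case bounds of $n^2$ on graphs of degree three and $n^{3/2}$ on 8-connected grids, up to polylogarithmic factors. The bounds hold for every order of nodes. They concern a single output bit, so they do not come from the cost of writing down the added edges.

The main step is to construct an energy with $n$ nodes on which probing simulates almost $n^2$ steps of an arbitrary program. The learned implications serve as the program's memory.

Theorem 2 is about reproducing the outcome of probing. A different method might label more nodes and still run faster. Theorem 6 rules out truly subquadratic methods of this kind on general graphs, assuming the Orthogonal Vectors conjecture. It also applies to the sparse variant.

**Related work** We know of no earlier superlinear lower bound for QPBOP. Complexity results for MRFs, such as [11], concern the minimization problem itself.

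Adachi, Iwata and Kasai [1] obtained unconditional polynomial lower bounds for pebble games from the time hierarchy theorem. Berkholz [2] transferred them to strong $k$-consistency, with exponent $(k-2)/12-\varepsilon$ for $k\ge15$ on Turing machines. We follow their general strategy. The simulation of a RAM by cyclic circuits with polylogarithmic overhead is due to Heath, Kolesnikov and Ostrovsky [9] and Heath [8]. We borrow their ideas of single-use memory and online routing. We prove the version we need, since its wiring must have a special form.

Järvisalo and Korhonen [10] proved conditional quadratic bounds for failed literal detection in SAT. Theorem 6 is an analogue of their result for probing.

## 2. Roof Duality and Probing

### 2.1. The QPBOP Algorithm

The LP relaxation of (1) assigns a distribution $\mu_p$ to each node. To each edge it assigns a distribution $\mu_{pq}$ with marginals $\mu_p,\mu_q$. It minimizes the sum of the expected values of the terms. We write $y_p=\mu_p(1)$.

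To *probe* an unlabeled node $p$, we run QPBO with $p$ set to 0 and then to 1. We denote these runs by $p\leftarrow0$ and $p\leftarrow1$, and their partial labelings by $\mathbf x^0,\mathbf x^1$. Each other node $q$ is treated as follows.

- If $q$ gets the same label in both runs, it is fixed to that label.
- If it gets different labels, it is contracted with $p$, after a flip if necessary. Parallel edges are merged by adding their tables.
- If it is labeled only in $\mathbf x^i$, the *directed constraint* $(x_p=i)\Rightarrow(x_q=x^i_q)$ is added, unless already present. The full variant always does this. The sparse variant does it only if $(p,q)$ is an edge.

QPBO is also run at the start and after each change, and the nodes it labels are fixed. A *run* of QPBOP probes nodes in any order until no probe changes anything.

### 2.2. Properties of QPBO

We use two standard facts [3, 7, 13].

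**[P1]** *QPBO returns the integral coordinates $y_p$ of an optimal LP solution $\mu$ whose entries lie in $\{0,\frac12,1\}$.*

**[P2]** *The returned partial labeling agrees with some global minimum. If the strongly persistent solution is chosen, it agrees with every global minimum.*

A *hard* term charges a large constant for certain forbidden entries of a table and nothing for the others. Directed constraints are hard terms, and our inputs may contain hard terms too. We write $p\vee q$ for the *clause* forbidding $(0,0)$, and $p\Rightarrow q$ for the term forbidding $(1,0)$. The other input terms are *soft*.

As in [13], the constants must be sufficiently large. It suffices that they exceed $2W$, where $W$ is the sum of the ranges of the soft terms. Mass $\frac12$ on a forbidden entry then costs more than the soft terms can save. This gives a third property.

**[P3]** *If some half-integral LP solution puts no mass on forbidden entries, then neither does the solution in [P1].*

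## 3. Lower Bounds for Probing

Our model is the word RAM with $O(\log n)$-bit words and the usual arithmetic and Boolean instructions.

**Definition 1.** *An energy is* solved *if every run of full QPBOP labels all its nodes. It is* stalled *if no run labels any node.*

**Theorem 2.** *There is an absolute constant $c$ with the following property. Consider energies with $n$ nodes and integer weights of size $O(n^2)$ on one of these classes of graphs:*

*(a) graphs of maximum degree three, with $\beta=2$;*

*(b) square 8-connected grids, with $\beta=3/2$.*

*Suppose a deterministic algorithm distinguishes solved from stalled energies in the class. Then for every sufficiently large $n$ (a perfect square in case (b)), it takes more than $n^\beta/(\log n)^c$ steps on some solved or stalled energy in the class.*

The theorem holds whether QPBO returns weakly or strongly persistent solutions. For comparison, deterministic almost-linear maxflow [5] runs QPBO on these energies in time $n^{1+o(1)}$.

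### 3.1. Probing Computes Pair Closures

A *pair system* consists of:

- a finite set $A$ of elements;
- a list of rules $\rho$, each with a nonempty set $\mathrm{prem}\,\rho\subseteq A$ and an element $\mathrm{head}\,\rho\in A$;
- a set $F_0\subseteq A\times A$ of initial pairs, and a goal $(a^*,b^*)\notin F_0$.

Its *closure* is the least set $F\supseteq F_0$ such that, for every rule $\rho$ and element $b$,

$$\mathrm{prem}\,\rho\times\{b\}\subseteq F\ \Rightarrow\ (\mathrm{head}\,\rho,b)\in F,\qquad \{b\}\times\mathrm{prem}\,\rho\subseteq F\ \Rightarrow\ (b,\mathrm{head}\,\rho)\in F .$$

Its size is $m=|A|+|F_0|+\sum_\rho|\mathrm{prem}\,\rho|$. A rule is written once but acts in every row and column. This is the source of the quadratic gap.

An *expansion* of an energy replaces each node by a nonempty set of copies, joined in a tree by hard equalities. Each original term is placed on some copies of its nodes. Edges with zero tables may be added.

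**Proposition 3.** *From a pair system of size $m$ one can construct, in time $O(m)$, an energy $E$ with $O(m)$ terms and integer weights $O(m^2)$. If the goal is in $F$, every expansion of $E$ is solved. Otherwise every expansion is stalled.*

**Nodes** First add the trivial rule $\{a\}\to a$ for every $a\in A$. We then form eight layers of *gates* $L_k$, with indices modulo 8.

- For $k\in\{2,3,6,7\}$, layer $L_k$ has a gate $\rho^k$ for each rule. Its inputs are the gates $a^{k-2}$ with $a\in\mathrm{prem}\,\rho$. Its threshold is $|\mathrm{prem}\,\rho|$.
- For $k\in\{0,1,4,5\}$, layer $L_k$ has a gate $a^k$ for each element. Its inputs are the gates $\rho^{k-2}$ with $\mathrm{head}\,\rho=a$. Its threshold is 1.

A gate $p$ with threshold $\kappa_p$ *fires on* a set if the set contains at least $\kappa_p$ of its inputs. A *wire* joins each gate to each of its inputs. Let $\omega$ be the number of wires, let $\delta_p$ be the number incident to $p$, and put $K=12\omega$.

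The remaining nodes are eight *switches* $\tau_k$, a node $z$, and five *core* nodes $h_0,h_1,r_1,r_2,r_3$. We write $u=(a^*)^0$ and $v=(b^*)^1$.

**Soft terms** The pairwise soft terms are Potts terms, that is, multiples of $|x_p-x_q|$. Their weights are listed below, where $i\in\{0,1\}$ and $j\in\{1,2,3\}$.

| Edge | Weight |
|---|---|
| wire | $12$ |
| $(\tau_k,p)$ for $p\in L_k$ | $K$ |
| $(p,r_j)$ for a gate $p$ | $\alpha_p=4(\omega-\delta_p)+8\kappa_p-4$ |
| $(\tau_k,r_j)$ | $\alpha_{\tau_k}=K\lvert L_k\rvert$ |
| $(z,r_j)$ | $\alpha_z=3$ |
| $(h_i,r_j)$ | $H$ |

The edges in the first five rows are *light*. If their total weight is $\Lambda$, we set $H=4\Lambda+9$. The unary terms are $2x_z+(3H-1)(x_{h_0}+x_{h_1})$. The weights $\alpha_p$ are chosen so that the total Potts weight at a gate $p$ is

$$d_p=2K+24\kappa_p-12. \tag{2}$$

**Hard terms** These have weight $2W+1$:

$$q\vee\tau_{k+1}\ \ (q\in L_k),\qquad a^0\vee b^1\ \ ((a,b)\in F_0), \tag{3}$$

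$$h_0\vee h_1,\qquad u\Rightarrow z,\qquad v\Rightarrow z. \tag{4}$$

**Intended behaviour** Setting a gate $q\in L_k$ to 0 forces its clause partners to 1. One of them is $\tau_{k+1}$, which lets the gates of $L_{k+1}$ respond to their inputs. Each gate that fires becomes a new clause partner of $q$. Since the new clause is hard, the signal does not weaken as it travels around the layers. When the pair $\{u,v\}$ is reached, $z$ is fixed, and this releases the core.

Appendix A proves that these deductions occur in every order, and that no other deductions interfere with them.

### 3.2. Pair Closures Simulate Programs

A *cube program* of dimension $\ell$ derives facts $P(\lambda)$, where $P$ is a predicate and $\lambda\in\{0,1\}^\ell$ is a location. Each rule has premises $Q_1,\dots,Q_r$ with $r\ge0$, a conclusion $P$, a pattern prescribing some bits, and a mask $\nu\in\{0,1\}^\ell$. At every $\lambda$ matching the pattern, it derives $P(\lambda\oplus\nu)$ from $Q_1(\lambda),\dots,Q_r(\lambda)$.

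A program $\Pi$ *accepts* if it derives $\mathrm{Acc}(0)$. Its size $|\Pi|$ is $\ell$ plus the number of predicate occurrences in its rules.

**Proposition 4.** *Given a deterministic RAM program with word length $w$, its input, and $\ell\ge2$, one can construct a cube program of dimension $\ell$ that accepts iff the RAM accepts within $2^\ell/(20w)$ steps. Its size and construction time are bounded by a fixed polynomial in $\ell$, $w$ and the lengths of the RAM program and input.*

**Proposition 5.** *There is a constant $C_0$ such that the following holds. Let $\Pi$ be a cube program whose dimension $\ell$ is divisible by 6. In time $n(\log n)^{O(1)}$ one can construct an $n$-node energy with integer weights $O(n^2)$ that is solved if $\Pi$ accepts and stalled otherwise. This can be done*

*(a) with maximum degree three, for every $n\ge C_02^{\ell/2}|\Pi|$;*

*(b) on a square 8-connected grid, for every square $n\ge C_02^{2\ell/3}(\ell|\Pi|)^2$.*

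The proofs are in Appendices B and C.

### 3.3. Diagonalization

We now prove Theorem 2 by the argument behind the time hierarchy theorem [6]. Let $\mathcal A$ be the given algorithm. Choose a word length $w=O(\log n)$ large enough for $\mathcal A$ and for the constructions above.

Given $n$, let $\ell$ be the largest multiple of 6 with $2^{\ell/\beta}\ell^{c_0}\le n$. Here $c_0$ is an absolute constant. We choose it so that, for any fixed RAM program with an input of $O(\log n)$ bits, Propositions 4 and 5 can be composed once $n$ is large. Then

$$\ell=\Theta(\log n),\qquad 2^\ell=\Omega\big(n^\beta/(\log n)^{\beta c_0}\big).$$

Define a RAM program $\mathcal D$ as follows. On input $(R,n)$, where $R$ is the text of a RAM program, it builds the $n$-node energy for the statement

> $R$ accepts $(R,n)$ within $2^\ell/(20w)$ steps.

It runs $\mathcal A$ on this energy and accepts iff the answer is "stalled".

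Run $\mathcal D$ on its own text and a large $n$. Suppose $\mathcal A$ uses at most $2^\ell/\ell^2$ steps in this execution. Then $\mathcal D$ halts after

$$n(\log n)^{O(1)}+O(2^\ell/\ell^2)<2^\ell/(20w)$$

steps. So the energy is solved iff $\mathcal D$ accepts. But $\mathcal D$ accepts iff the energy is stalled, a contradiction. Hence $\mathcal A$ uses more than $2^\ell/\ell^2$ steps, which proves the theorem. □

### 3.4. Sparse Probing and Stronger Methods

The Orthogonal Vectors problem gives two sets of $N$ vectors in $\{0,1\}^d$. It asks whether a vector of the first set is orthogonal to a vector of the second. The associated conjecture excludes randomized time $N^{2-\varepsilon}d^{O(1)}$ for every $\varepsilon>0$. It follows from the randomized Strong Exponential Time Hypothesis [14].

**Theorem 6.** *Fix either variant of QPBOP, with strongly persistent solutions. Suppose a bounded-error algorithm returns, for every connected energy with polynomially bounded integer weights, a partial labeling that*

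*(i) extends to a global minimum, and*

*(ii) includes every label that all runs of QPBOP assign.*

*If it takes time $O(m^{2-\varepsilon})$ on energies with $m$ edges, where $0<\varepsilon<1$, then Orthogonal Vectors can be solved in randomized time $O((Nd)^{2-\varepsilon})$.*

The proof is in Appendix D. The exponent 2 matches the cost $m^{2+o(1)}$ of one pass of sparse probing with every maxflow computed from scratch.

## 4. Conclusions and Future Work

On sparse graphs, full probing is polynomially more expensive than roof duality in the deterministic worst case. No data structure, recycling scheme or ordering rule can remove this gap. The hard energies are specially constructed, so the result is consistent with the running times observed in [13].

We do not know whether the exponents in Theorem 2 are optimal for a complete run, which may need many passes. The theorem also leaves open 4-connected grids, because our layout uses diagonal edges for crossings. For the sparse variant and for randomized algorithms, our bound remains conditional.

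## Appendix A: proof of proposition 3

The size bounds follow directly from the construction. We first identify the clauses that should be learned. We then bound what any probe can label, and finally follow a run.

**The intended clauses** Let $\Gamma$ be the least set of unordered pairs that contains the pairs in (3) and is closed under the rule

> if $q\in L_k$, and $p\in L_{k+1}$ fires on $\Gamma(q)$, then $\{q,p\}\in\Gamma$.

Here $\Gamma(q)$ is the set of partners of $q$ in $\Gamma$. By induction,

$$\Gamma(q)\subseteq L_{k-1}\cup L_{k+1}\cup\{\tau_{k+1}\}\quad(q\in L_k),\qquad\Gamma(\tau_{k+1})=L_k. \tag{5}$$

**Lemma 7.** *The goal is in $F$ iff $\{u,v\}\in\Gamma$.*

*Proof.* Define the support of $a^k$ to be $\{a\}$, and that of $\rho^k$ to be $\mathrm{prem}\,\rho$. Consider a pair of gates in $\Gamma$, with the even-layer gate written first. We claim that the product of their supports lies in $F$. This holds for the initial pairs. When a rule gate fires, its support is the union of the supports of its inputs. When an element gate fires, the claim follows from the closure of $F$. This proves one direction.

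For the converse, let $G_j=\{(a,b):\{a^j,b^{j+1}\}\in\Gamma\}$ for $j\in\{0,4\}$. Suppose $\mathrm{prem}\,\rho\times\mathrm{prem}\,\pi\subseteq G_j$, and let $e,f$ be the heads of $\rho,\pi$. Then $\Gamma$ contains, in turn,

$$\{b^{j+1},\rho^{j+2}\}\ \ (b\in\mathrm{prem}\,\pi),\qquad\{\rho^{j+2},\pi^{j+3}\},\qquad\{\pi^{j+3},e^{j+4}\},\qquad\{e^{j+4},f^{j+5}\}.$$

So $(e,f)\in G_{j+4}$. Taking both rules trivial gives $G_0=G_4$. Taking one rule trivial shows that this set is closed in rows and columns. It contains $F_0$, and therefore contains $F$. □

**Sealed sets** Let $U$ be the set of gates and switches. For $S\subseteq U$, let $\mathrm{cut}(S)$ be the total Potts weight leaving $S$. Call $S$ *sealed* if $\mathrm{cut}(S\cup Y)>\mathrm{cut}(S)$ for every nonempty $Y\subseteq U\setminus S$. By submodularity, a sealed set satisfies

$$\mathrm{cut}(X\cap S)<\mathrm{cut}(X)\qquad\text{whenever }X\subseteq U,\ X\not\subseteq S. \tag{6}$$

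**Lemma 8.** *The sets $\emptyset$, $\{u,v\}$ and $\Gamma(u)\cup\Gamma(v)$ are sealed. So are $\{p\}$ and $\Gamma(p)$ for every $p\in U$.*

*Proof.* By (5), each listed set $S$ has two properties whenever $\tau_k\in S$:

1. It contains every gate of $L_k$ that fires on $S$.
2. It contains neither $\tau_{k+2}$ nor a gate of $L_{k+2}$.

For $S=\Gamma(u)\cup\Gamma(v)$, note that the switches are $\tau_1,\tau_2$ and the gates lie in layers $7,0,1,2$. Moreover, $S\cap L_7\subseteq\Gamma(u)$ and $S\cap L_0\subseteq\Gamma(v)$.

Add the nodes of $Y$ to $S$ one at a time. Each addition changes the cut by the node's total weight minus twice its weight to the current set.

First add the gates whose switch is in $S$. Let $p\in L_k$ be one of them. By property 2, no gate of $L_{k-2}$ has been added, and no gate of $L_{k+2}$ is in the current set. By property 1, the weight from $p$ to the current set is thus at most $K+12(\kappa_p-1)$. By (2) the cut grows by at least 12.

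Next add the other gates. Each has weight at most $12\delta_p\le K$ to the current set, so the cut again grows.

Finally add the switches. Switch $\tau_k$ has total weight $4K|L_k|$, and at most $K|L_k|$ of it goes to the current set. □

**The relaxed energy** Write $s_p=2y_p-1\in\{-1,0,1\}$, and abbreviate $s_{h_i}$ to $s_i$. In an LP solution that violates no hard term, all copies of a node have the same value. A clause gives $s_p+s_q\ge0$, and an implication $p\Rightarrow q$ gives $s_p\le s_q$. We call $s$ *feasible* if it satisfies these inequalities.

Up to an additive constant, twice the cost of such a solution is at least

$$H\gamma(s)+\eta(s), \tag{7}$$

with equality if each Potts term is optimally coupled. Here

$$\gamma(s)=3(s_0+s_1)+\sum_{i,j}|s_i-s_{r_j}|=6\max(s_0,s_1)+2\sum_j\mathrm{dist}(s_{r_j},I),$$

$$\eta(s)=\psi(s)-s_0-s_1,\qquad\psi(s)=2s_z+\sum_{(p,q)\text{ light}}w_{pq}|s_p-s_q|,$$

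where $I$ is the interval between $s_0$ and $s_1$, and $w_{pq}$ is the Potts weight. Since $\gamma$ is an integer and $|\eta|\le2\Lambda+4$, minimizing (7) means minimizing first $\gamma$ and then $\eta$.

**Lemma 9.** *Consider vectors $s$ that are feasible for (3) and (4).*

*(a) We have $\psi\ge0$, with equality only if $s=0$ outside $\{h_0,h_1\}$.*

*(b) If $s_z=1$, or if $s_{r_j}=1$ for all $j$, then $\psi\ge2$. Equality holds only if $s=1$ outside $\{h_0,h_1\}$.*

*(c) The all-ones labeling $\mathbf 1$ is the unique global minimum. It is also the unique minimizer of (7) subject to $s_z=1$ and $\max(s_0,s_1)=1$.*

*Proof.* The light edges have weight at least 3 and connect all nodes except $h_0,h_1$. If $s$ is not constant on these nodes, then $\psi\ge3+2s_z$. The constant $-1$ violates (3), and the constants $0$ and $1$ give $\psi=0$ and $\psi=2$. If all $s_{r_j}=1$ and $s_z<1$, then $\psi\ge9-2$. This proves (a) and (b).

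The vector $\mathbf 1$ has $\gamma=6$ and $\eta=0$. Every competitor in (c) has $\gamma\ge6$, so assume $\gamma=6$. If $s_0=s_1=1$, then all $s_{r_j}=1$, and (b) gives $\eta>0$ unless $s=\mathbf 1$. Otherwise, an integral competitor has $\eta=\psi>0$, and a competitor with $s_z=1$ has $\eta\ge\psi-1>0$. □

**What a probe can label** Call a state of the run *regular* if:

- no node has been fixed;
- only copies of the same node have been contracted, without flips;
- every hard term among copies of the same node is an equality or an implication;
- every other hard term, read on the original nodes, is in (4) or has one of the forms

$$p\vee q\ \text{ with }\{p,q\}\in\Gamma,\ \{p,q\}\ne\{u,v\},\qquad p\vee z\ \text{ with }p\in J,$$

where $J=(\Gamma(u)\cup\Gamma(v))\setminus\{u,v\}$.

The initial state is regular. In a regular state, no clause shares its pair of nodes with a Potts term or an implication. We can therefore couple the ends of each clause oppositely, and all other pairs monotonically. This realizes every feasible $s$ with equality in (7). By [P1] and [P3], QPBO minimizes (7) over the feasible vectors consistent with the probe, provided one exists.

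For a set $S$, let $S^+=S\cup\{z\}$ if $S$ meets $\{u,v\}$, and let $S^+=S$ otherwise.

**Lemma 10.** *In a regular state, let $X$ and $Z$ be the sets of nodes that QPBO labels 1 and 0. Then $X\subseteq\hat X$ and $Z\subseteq\hat Z$, as given below.*

| Run | $\hat X$ | $\hat Z$ |
|---|---|---|
| no probe | $\emptyset$ | $\emptyset$ |
| $p\leftarrow1$ | $\{p\}^+$ | $\emptyset$ |
| $p\leftarrow0$ for $p\in U$ | $\Gamma(p)^+$ | $\{p\}$ |
| $z\leftarrow0$ | $J$ | $\{u,v,z\}$ |
| $r_j\leftarrow0$ | $\emptyset$ | $\{r_j\}$ |
| $h_i\leftarrow0$ | $\{h_{1-i}\}$ | $\{h_i\}$ |

*Proof.* Let $\hat s$ be $1$ on $\hat X$, $-1$ on $\hat Z$ and $0$ elsewhere. In each row it satisfies the probe and every hard term allowed in a regular state. Let $s$ be the optimum returned by QPBO.

*No core node is probed.* Then $\gamma(\hat s)=0$, so $\gamma(s)=0$ and $s$ vanishes on the core. Hence

$$\eta(s)=\mathrm{cut}(X\cap U)+\mathrm{cut}(Z\cap U)+9|s_z|+2s_z. \tag{8}$$

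Replace $(X,Z)$ by $(X\cap\hat X,Z\cap\hat Z)$. This preserves the probe. It also preserves feasibility, because each constraint says that certain labels force certain other labels.

Each set inside a cut in (8) is now intersected with a sealed set from Lemma 8. For $z\leftarrow0$, feasibility gives $u,v\in Z$, so intersecting $X$ with $J$ is the same as intersecting it with $\Gamma(u)\cup\Gamma(v)$. The expression $9|s_z|+2s_z$ is positive unless $s_z=0$. By (6), any change would strictly reduce (8). So nothing changes.

*Node $r_j$ is probed.* Then $\gamma(\hat s)=2$, which forces $s=0$ on the other core nodes. For $p\in U\cup\{z\}$, the three edges from $p$ to the core contribute at least $\alpha_p(1+|s_p|)$ to $\psi$. Since $\alpha_z>2$, the unique minimizer is $\hat s$.

*Node $h_i$ is probed.* Then $\gamma(s)=\gamma(\hat s)=6$. For $h_i\leftarrow0$ we have $s_{1-i}=1$ and $\eta=\psi$, so Lemma 9(a) gives $s=\hat s$.

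For $h_i\leftarrow1$ we have $\eta(\hat s)=-1$. If $s_{1-i}=1$, then all $s_{r_j}=1$, and $\eta\ge0$ by Lemma 9(b). If $s_{1-i}=-1$, then $\eta=\psi\ge0$. So $s_{1-i}=0$, and Lemma 9(a) again gives $s=\hat s$. □

**If the goal is not in $F$** Probe a copy of $p$ in a regular state. The other copies of $p$ are contracted with it. By the table, the only other node that can be labeled in both runs is $z$. This requires $p\in\{u,v\}$ and $\{u,v\}\in\Gamma$, and it fixes $z$ to 1.

If $z$ is not fixed, the table shows that the new constraints keep the state regular. To check the excluded clauses, note that a run $u\leftarrow0$ which labels $v$ with 1 also labels $z$ with 1. Any run $u\leftarrow0$ which labels $z$ causes $z$ to be fixed, since $u\leftarrow1$ labels it too. The same holds with $u$ and $v$ exchanged.

Thus the state stays regular until $z$ is fixed. If the goal is not in $F$, Lemma 7 shows that this never happens. The energy is then stalled.

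**If the goal is in $F$** Suppose first that the run ends in a regular state. We show by induction on the definition of $\Gamma$ that every pair in $\Gamma$ is then present as a clause.

Let $q\in L_k$ and $p\in L_{k+1}$, and suppose that $\kappa_p$ inputs of $p$ have clauses with $q$. The run $q\leftarrow0$ labels these inputs and $\tau_{k+1}$ with 1. By Lemma 10 it has $Z=\{q\}$, and it leaves the core unlabeled. Suppose $s_p=0$. Setting $s_p=s_z=1$ preserves feasibility, and changes (8) by at most

$$(d_p-2K-24\kappa_p)+11=-1.$$

This contradicts optimality, so $p$ is labeled 1. Since the run has ended, $q\vee p$ is already present.

In particular $u\vee v$ is present, which contradicts regularity. Hence $z$ is fixed to 1 at some point.

Throughout the run, $\mathbf 1$ remains the unique global minimum. Indeed, by [P2] and induction, QPBO assigns only the label 1 when no node is probed and in each run $p\leftarrow1$. Every fixing, contraction and directed constraint therefore holds at $\mathbf 1$.

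An LP solution for the current energy lifts to one for the original energy, with no greater cost. So Lemma 9(c) and [P3] give the following fact about the final state:

> If $h_0$ or $h_1$ is forced to 1, then QPBO labels every node with 1.

Here we use the copies of $h_0,h_1$ that carry the clause in (4).

Suppose some node is still unlabeled. Then neither $h_0$ nor $h_1$ is fixed. They are not contracted together either, since their clause would force the merged node to 1. Each run $h_i\leftarrow1$ labels $h_{1-i}$ with 1, so both $h_0\Rightarrow h_1$ and $h_1\Rightarrow h_0$ are present. Together with the clause, they forbid three entries of a single table. This forces both nodes to 1 in the LP, a contradiction. The energy is therefore solved. □

## Appendix B: proof of proposition 4

The plan of single-use memory and online routing follows [8, 9]. We identify locations with integers and put $T=2^{\ell-1}$.

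**Single-use memory** We first turn the RAM computation into a sequence of short states $\sigma_0,\dots,\sigma_{T-1}$ with

$$\sigma_{t+1}=\Phi(\sigma_t,\sigma_{a_t}).$$

The address $a_t<2T$ is computed from $\sigma_t$, and $\sigma_a=0$ for $a\ge T$. Each $a_t$ is either at most $t$ or at least $T$. All the addresses are distinct. The states have polynomial length, and $\Phi$ and the address map have circuits of polynomial size.

To obtain this form, keep the time $t$, the input and the processor registers in the state. Store the memory as a binary trie of depth $w$, in which missing subtrees represent zeros. Each trie node is recorded in the state at which it was created, and that time is its pointer. A state records at most one new node.

A memory access reads a root-to-leaf path and keeps it in the state. It then creates a fresh copy of the path, from the bottom up. The old nodes become unreachable, so no node is read twice. A transition that needs no read uses $a_t=T+t$.

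One RAM step takes at most $2w+3\le5w$ transitions. So $\lfloor2^\ell/(20w)\rfloor$ steps fit into $T-1$ transitions. After that the machine idles and remembers whether the RAM accepted.

**Registers** We describe the cube program in terms of registers, with one instance of each register at every location. A register is initially empty. An *operation* waits until certain registers at $\lambda$ are filled, and evaluates a circuit on their contents and on $\lambda$. The circuit decides whether to write, and what to write, into a given register at $\lambda\oplus\nu$, for a fixed mask $\nu$.

An operation translates into polynomially many rules. Use two predicates for each register bit and each circuit wire, one for each Boolean value. Guard the circuit inputs by a predicate saying that all required bits are present. Read the bits of $\lambda$ with patterns. Provided no register instance is sent two different values, the derivable register facts are exactly the bits written by the operations.

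Writing to $\lambda+1$ takes $\ell$ operations, one for each mask $1,3,7,\dots$.

A state register initially holds $\sigma_0$ at location 0 and zero at all locations $a\ge T$. When $\sigma_t$ appears at a location $t<T-1$, a request travels to $a_t$ and brings back $\sigma_{a_t}$. Then $\sigma_{t+1}$ is written at $t+1$. An accepting state at $T-1$ derives $\mathrm{Acc}(0)$. It remains to route the requests without collisions.

**Routing** For $0\le j\le\ell$, let $R_j(t)$ be the number of earlier requests whose addresses share their first $j$ bits with $a_t$. The addresses are distinct, so $R_j(t)<2^{\ell-j}$. Let $\lambda_j(t)$ consist of these $j$ bits followed by $R_j(t)$. Each map $\lambda_j$ is injective, and

$$\lambda_0(t)=t,\qquad\lambda_\ell(t)=a_t.$$

Stage $j<\ell$ moves request $t$ from $\lambda_j(t)$ to $\lambda_{j+1}(t)$. To compute the destination, it uses a counter register. Consider the location with a given $j$-bit prefix and with suffix $k$. Its counter records how many of the first $k$ requests with that prefix have next bit 0, and how many have next bit 1. Counters with suffix 0 start at $(0,0)$.

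An arriving request reads the counter, which gives it $R_{j+1}(t)$. It writes the updated counter at suffix $k+1$, if that suffix exists.

The request then corrects the last $\ell-j$ bits of its location one at a time, starting from the least significant. It uses a separate register for each triple $(j,e,i)$, where $e$ is its next address bit and $i$ is the number of corrected bits.

Suppose two requests $t<t'$ meet in such a register. For $i=\ell-j$ this contradicts the injectivity of $\lambda_{j+1}$. For smaller $i$, they share their first $j+1$ address bits, and their values of $R_j$ agree outside the lowest $i$ bits. Hence

$$0<R_{j+1}(t')-R_{j+1}(t)\le R_j(t')-R_j(t)<2^i.$$

But their corrected bits agree too, so $2^i$ divides $R_{j+1}(t')-R_{j+1}(t)$. This is impossible.

Each request carries the list of the $O(\ell^2)$ locations it has visited. Its reply retraces this list in a second set of registers, so replies do not collide either.

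Request $t$ depends only on states up to $\sigma_t$, on the initial values, and on counters written by earlier requests. By induction on $t$, every state is produced, and each register instance receives at most one value. □

## Appendix C: proof of proposition 5

**Two-sided programs** Let $D$ be a finite set of *sites* with an origin $o$. A *two-sided program* derives facts $P(x,y)$ with $x,y\in D$, starting from the single fact $\top(o,o)$.

A left rule derives $P(\varphi(x),y)$ from $Q_1(x,y),\dots,Q_r(x,y)$. Here $r\ge1$ and $\varphi$ is a partial map on $D$. A right rule acts on $y$ in the same way. We require that $\top(x,y)$ be derivable for all $x,y$. The size of the program is its number of predicate occurrences.

**Lemma 11.** *A two-sided program of size $S$ gives a pair system of size $O(S|D|)$ whose goal is in the closure iff $\mathrm{Acc}(o,o)$ is derivable.*

*Proof.* For each site and predicate, take a left element $xP$ and a separate right element $yP$. For each predicate, take also a left flag $f_P$ and a right flag $g_P$. The initial pairs are $(o\top,o\top)$, all pairs $(f_P,yP)$, and all pairs $(xP,g_P)$. The goal is $(o\mathrm{Acc},o\top)$.

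The rules on left elements are

$$\{xQ_1,\dots,xQ_r,f_\top\}\to\varphi(x)P,\qquad\{x\top,f_P\}\to xP,\qquad\{xP,f_P\}\to x\top.$$

The first is included for each left rule of the program and each $x$ in the domain of $\varphi$. The other two are included for all $x,P$. The rules on right elements are symmetric.

Every pair in the closure consists of a left element and a right element. No flag is a head, so a pair of two flags never arises. Every rule has a flag among its premises, so no new pair involves a flag.

It follows by induction that $(xP,yQ)\in F$ implies that both $P(x,y)$ and $Q(x,y)$ are derivable. Indeed, the first rule above acts only in the columns $y\top$, and the other two act only in the columns $yP$.

Conversely, each of $(xP,y\top)$ and $(x\top,yP)$ yields the other through $(xP,yP)$. Induction on derivations now shows that both are in $F$ whenever $P(x,y)$ is derivable. □

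**Case (a)** Take $D=\{0,1\}^{\ell/2}$, so that a pair of sites is a location of the cube. Add $\top$ as a premise to each cube rule. Split the rule into a left rule and a right rule, linked by a fresh predicate. Each of them handles its half of the pattern and mask. Single-bit flips spread $\top$ everywhere.

This program has size $O(|\Pi|)$. Lemma 11 and Proposition 3 give an energy with $O(2^{\ell/2}|\Pi|)$ terms. Expand each node into a path with one copy for each incident term. The result has degree at most three. Lengthen one path to obtain exactly $n$ nodes.

**Case (b)** Take $B=2^{\ell/3}$ and $D=\{0,\dots,B-1\}^2$. A pair of sites consists of four counters $c_1,\dots,c_4$. We represent a location of the cube by $c_1,c_2,c_3$, with $c_4=0$.

To execute a cube rule, check $\top$, its premises and the condition $c_4=0$. Then pass through fresh predicates, which serve as control states. These test the pattern one counter at a time, flip the bits of the mask one at a time, and finally derive the conclusion.

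To flip bit $i$ of $c_j$, first test that bit. Then alternate a unit step of $c_j$ with an increment of $c_4$, until $c_4=2^i$. The step is upward if the bit was 0 and downward if it was 1. Finally count $c_4$ back to zero.

Unit steps also spread $\top$ everywhere. The program has size $S=O(\ell|\Pi|)$, and each of its maps moves a site by at most one grid step.

Apply Lemma 11 and Proposition 3. The resulting energy has $O(S)$ *local* nodes for each site. It also has $O(S)$ *global* nodes: the switches, the core, $z$, and the gates of the flags and of their trivial rules. Every pairwise term either involves a global node or joins nodes at equal or adjacent sites.

Give each site a square block of pixels of side $O(S)$. The block contains $O(S)$ numbered horizontal tracks and the same number of vertical tracks. Tracks with the same number are joined. Tracks with different numbers cross along the two diagonals of a $2\times2$ square of pixels. There they are disjoint but adjacent.

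Each global node receives one track number in all blocks. Each local node receives one track number in the $3\times3$ blocks around its site. Reserving separate numbers for each residue of the site modulo 3 prevents conflicts.

Every node now occupies a connected set of pixels, and any two nodes that share a term occupy adjacent pixels somewhere. Enlarge the grid to $n$ pixels, and successively make each unused pixel a copy of an occupied neighbour. This gives an expansion on the 8-connected grid, provided $n\ge C_0B^2(\ell|\Pi|)^2$.

In both cases every step of the construction takes time $n(\log n)^{O(1)}$. □

## Appendix D: proof of theorem 6

Let $A,B$ be the two sets of vectors, with $N\ge2$. Delete the coordinates on which all of $A$ vanishes. If some $b\in B$ is now zero, the answer is yes, so assume otherwise.

**The energy** Introduce an input $x_a$ for each $a\in A$. Using balanced trees of two-input gates, build a circuit for

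$$t_i=\bigvee_{a:\,a_i=1}x_a,\qquad P=\bigwedge_{b\in B}\ \bigvee_{i:\,b_i=1}t_i,\qquad Q=\bigvee_ax_a,\qquad o=\neg P\wedge Q.$$

It has $O(Nd)$ gates and depth $O(\log(Nd))$.

By De Morgan's laws, each gate $g$ imposes a relation $\zeta=\xi\wedge\xi'$ among three literals. We encode it by Rosenberg's penalty [12],

$$w_g\,(\xi\xi'-2\xi\zeta-2\xi'\zeta+3\zeta). \tag{9}$$

This is zero when the gate is correct and at least $w_g$ otherwise.

Set $w_o=100N$. For any other gate, let $w_g$ be 100 times the sum of the weights of the gates that read it. There are at most $Nd$ paths from a gate to $o$, so the weights are polynomially bounded. By induction, the gates strictly downstream of $g$ have total weight at most $w_g/99$.

The energy is the sum of the penalties and

$$2(1-x_o)+\sum_ax_a(1-x_P). \tag{10}$$

If $a$ is orthogonal to some $b$, set only the input $x_a$ to 1 and evaluate the circuit. This costs 1, whereas every labeling with $x_o=0$ costs at least 2. By (i), the algorithm cannot label $o$ with 0.

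Now assume that there is no orthogonal pair. We show that every run labels $o$ with 0. By (ii), this proves the theorem.

The global minima are exactly the $2^N$ correct evaluations of the circuit. All have $x_o=0$, and each other node takes both values among them. By [P2], every fixing, contraction and directed constraint holds in all of them. In particular, only $o$ can be fixed.

**Propagation** Suppose $o$ has not been fixed. We claim that:

1. The run $x_a\leftarrow1$ labels $P$ with 1.
2. If all implications $x_a\Rightarrow P$ are enforced, the run $P\leftarrow0$ labels $o$ with 0.
3. The run $P\leftarrow1$ labels $o$ with 0.

For the three claims, consider respectively the evaluations with $x_a=1$, the evaluation of the all-zero input, and all evaluations. Let $\chi$ be the partial labeling that lists the values common to the family. In the first case, $\chi$ consists of $x_o=0$ and the nodes that are true when $x_a$ is the only true input. In the third, it consists of $x_o=0$ alone.

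Take the LP optimum returned by QPBO, and overwrite the coordinates in the domain of $\chi$ by their values in $\chi$. This respects the probe and all contractions. It creates no violation of a directed constraint, because every node outside the domain takes both values within the family.

Let $Y$ be the set of nodes whose values change. It contains no input; in the second case this follows from [P3]. Consider a gate $g\in Y$ with no member of $Y$ upstream of it. In each case its value in $\chi$ is dictated by inputs of $g$ that are already integral and do not change. Either both literals $\xi,\xi'$ equal 1, or one of them equals 0.

Its relaxed penalty (9) therefore falls from at least $w_g/2$ to zero. Every other affected penalty belongs to a gate $g'$ downstream of such a gate, and changes by at most $8w_{g'}$. The terms (10) change by at most $N+2\le3w_g/100$. Since

$$\tfrac12>\tfrac8{99}+\tfrac3{100},$$

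a nonempty $Y$ would give a strictly better solution. So $Y$ is empty, and the three claims follow.

**Convergence** Suppose a run ends with $o$ unfixed. Each pair $(x_a,P)$ is an edge by (10). By claim 1, the implication $x_a\Rightarrow P$ is then enforced in either variant, by a directed constraint or a contraction. By claims 2 and 3, probing $P$ fixes $o$ to 0. This contradicts the assumption that the run has ended. □
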